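# Signed Cut Decompositions in Semidefinite Max-Cut Relaxations: The Sharp Rank Threshold

Claude

*Autonomous unpublished manuscript*

**Key words:** Semidefinite Programming, Max-Cut Problem, Lasserre Hierarchy, Moment Matrices, Cut Polytope.

## Abstract

A rank-one solution of a semidefinite relaxation of Max-Cut is a cut. Anjos and Wolkowicz showed that a rank-two solution of their second lifting is a combination of two cuts. For the Lasserre relaxation of order $t$, Laurent and Blekherman extended this to ranks linear in $t$.

We determine how far such a description extends when negative coefficients are allowed. For any number $n$ of nodes, every pseudo-moment matrix $Y$ of order $t$ and rank $r<\binom{2t}{t}$ is, in a unique way, a linear combination of fewer than $2^{2t-1}$ cut matrices. At most $r\sqrt t$ cuts occur, and they can be found in time polynomial in the size of $Y$. The threshold is sharp, also for positive semidefinite matrices. Without semidefiniteness, a matrix of rank $\binom{2t}{t}$ can require $\Omega(n^{2t})$ cuts for fixed $t$.

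For feasible matrices below the threshold we bound the number of negative coefficients and the dimensions of faces. We deduce that an optimal solution of rank at most $2^{(1+\delta)t}$, where $t\ge4$ and $(\log_2 t)/t\le\delta\le 1/2$, can be rounded to a cut with a loss of $O(\delta^2\log^2(1/\delta))$ times the total absolute edge weight. If also $n=O(t)$, the weights are integers of total absolute value at most $2^{\delta t}$, $\delta$ is a small enough constant and $t$ is large, then the relaxation is exact.

## 1 Introduction

An instance of the Max-Cut problem (MC) is a graph with real edge weights. The goal is to split its nodes into two classes so that the edges between the classes have the largest total weight. The semidefinite programming (SDP) relaxation of Goemans and Williamson [11] is the first member of a hierarchy due to Lasserre [16]. The relaxation of order $t$ has a matrix variable $Y$ indexed by monomials of degree at most $t$, and each cut gives a feasible matrix of rank one. It is exact for all instances on $n$ nodes precisely when $t\ge n/2$ [10, 18].

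At lower orders, one would like to know when a computed solution is made of cuts, and how to find them. The rank is the natural quantity to examine. Anjos and Wolkowicz [1] proved that a feasible matrix of rank two for their second lifting [2] lies on the segment between two cuts, and they gave an algorithm that finds both. Laurent [19] proved that a feasible matrix of order $t$ and rank at most $t$ is a convex combination of cuts. A theorem of Blekherman [5] on general moment matrices raises this bound to $5$ for $t=2$ and to $3t-3$ for $t\ge3$. Lasserre [17] gave a condition, also linear in $t$, for constrained polynomial problems. The flat extension theorem [7] permits large ranks, but it needs two consecutive moment matrices to have equal rank.

Related questions arise over finite fields. Guruswami, Ren and Tang [13] use pseudo-moment matrices in characteristic two whose rank, if below a bound exponential in the order, certifies that a system of equations is solvable. Syndrome decoders for Reed–Muller codes [15] recover a set of points from its moments, under the assumption that a suitable set exists.

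In this paper we find the exact rank below which $Y$ must be a linear combination of few cuts. If $r=\operatorname{rank}Y<\binom{2t}{t}$, then $Y$ has a unique decomposition into fewer than $2^{2t-1}$ cuts, and it uses at most $r\sqrt t$ of them (Theorem 3.3). This requires only the linear structure of $Y$, and a polynomial-time algorithm finds the decomposition. At rank $\binom{2t}{t}$ the conclusion fails even for feasible matrices. For indefinite matrices of that rank, the number of cuts needed jumps to the largest possible order, $n^{2t}$. The threshold is the middle value of the Hilbert function of a complete intersection of $2t$ quadrics in $2t$ variables, as Cayley–Bacharach theory [9] would suggest, but our proof is elementary.

Negative coefficients cannot be avoided in this range, but semidefiniteness makes them rare. For a feasible $Y$ there are none if $r\le 2^{t+1}-3$, which includes the ranges of [5, 19]. If $r\le4^{(1-\gamma)t}$ for a fixed $\gamma>0$, then as $t$ grows the decomposition has $(1+o(1))r$ terms, and only an exponentially small fraction of them are negative. Faces of such rank have dimension at most $(1+o(1))r$. This is an asymptotic counterpart of the relation between rank and dimension found in [1] for three nodes.

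We then use the scarcity of negative terms to round solutions whose rank is exponentially larger than $2^t$. Let $t\ge4$ and $(\log_2t)/t\le\delta\le1/2$. If a feasible $Y$ has rank at most $2^{(1+\delta)t}$, its projection $X$ is entrywise within $O(\delta^2\log^2(1/\delta))$ of the cut polytope, for every $n$ (Theorem 4.4). Suppose in addition that $Y$ is optimal, $\operatorname{rank}X=O(t)$, and the weights are integers of total absolute value at most $2^{\delta t}$. Then the relaxation is exact for small constant $\delta$ and large $t$ (Theorem 4.7). We do not prove exactness for arbitrary weights throughout the range $r<\binom{2t}{t}$.

Section 2 defines the relaxations and estimates the rank of a combination of cuts. Section 3 contains the decomposition theorem and the algorithm. Section 4 treats rounding and exactness, and Section 5 shows that the threshold is sharp.

## 2 Formulations, Relaxations, and Decompositions

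Let the graph have nodes $1,\dots,n$ and edge weights $w_{ij}$, not all zero. Put $W=\sum_{i<j}|w_{ij}|$, and let $Q$ be one quarter of the Laplacian matrix. Write $m=n-1$. We identify the cuts with the points $v$ of $H_m=\{\pm1\}^m$, and append the coordinate $v_n=1$ when it is needed. The optimal value of MC and the cut polytope are

$$\mu^*=\max_{v\in H_m}v^TQv,\qquad C_n=\operatorname{conv}\{vv^T:v\in H_m\}.$$

Logarithms are in base 2, and $e$ is the vector of all ones.

For $S\subseteq\{1,\dots,m\}$ let $v^S=\prod_{i\in S}v_i$. Let $\mathcal P_a$ be the space of functions on $H_m$ spanned by the $v^S$ with $|S|\le a$, so that $\mathcal P_a=\{0\}$ for $a<0$. A *pseudo-moment matrix of order* $t\ge1$ is a matrix

$$Y=\big(L(v^Sv^T)\big)_{|S|,|T|\le t},$$

where $L$ is any real linear functional on $\mathcal P_{2t}$. The matrix and the functional determine each other. The *projection* of $Y$ is the $n\times n$ matrix $X$ with $X_{ij}=L(v_iv_j)$.

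Let $\mathcal F_{n,t}$ be the set of pseudo-moment matrices of order $t$ with $Y\succeq0$ and $L(1)=1$. The relaxation of order $t$ is

$$(\mathrm{LAS}_t)\qquad \nu_t^*=\max\{\operatorname{trace}QX:\ Y\in\mathcal F_{n,t}\}.$$

This is the formulation of [19], up to a relabelling of the rows and a shift of the index $t$. For $t=1$ it is the relaxation of [11]. For $t=2$ it is the second lifting of [2], strengthened by equating the entries that correspond to the three pairings of four distinct nodes.

Let $Y(v)=(v^Sv^T)_{|S|,|T|\le t}$ be the *cut matrix* of $v$. A function $\lambda:H_m\to\mathbb R$ defines the functional $L_\lambda(f)=\sum_v\lambda(v)f(v)$. The *size* of $\lambda$ is the cardinality of its support. We call $\lambda$ a *decomposition* of a functional $L$ on $\mathcal P_s$ if $L=L_\lambda$ on $\mathcal P_s$. For $s=2t$ this means that

$$Y=\sum_v\lambda(v)\,Y(v).$$

Point evaluations span the dual of $\mathcal P_s$, so there is always a decomposition of size at most $\dim\mathcal P_s$.

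The proofs use rectangular matrices as well. For $a,b\ge0$ and a functional $L$ on $\mathcal P_{a+b}$, let $r_{a,b}(L)$ be the rank of the bilinear form $(f,g)\mapsto L(fg)$ on $\mathcal P_a\times\mathcal P_b$. Thus $\operatorname{rank}Y=r_{t,t}(L)$.

### 2.1 A Counting Function

For integers $a$ and $k\ge0$, let $h_a(k)$ count the integers in $[0,k)$ with at most $a$ ones in their binary expansion. Put $d_a(k)=k-h_a(k)$. Both functions are nondecreasing in $k$, and $d_a(k)=0$ if $a\ge0$ and $k<2^{a+1}$.

Write $k'=\lceil k/2\rceil$ and $k''=\lfloor k/2\rfloor$. Counting even and odd integers separately gives the equality in

$$h_a(k)=h_a(k')+h_{a-1}(k'')\ \ge\ h_a(k'')+h_{a-1}(k').\tag{2.1}$$

The inequality holds because $h_a-h_{a-1}$ is nondecreasing. We also set

$$\pi_a(M)=2^{-M}\sum_{j>a}\binom Mj .$$

**Lemma 2.1** *The following inequalities hold.*

1. *If $p\ge q\ge0$, then $h_a(p+q)\le h_a(p)+h_{a-1}(q)$.*
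2. *If $k\le2^M$, then $d_a(k)\le k\,\pi_a(M)$.*
3. *If $a,b\ge0$ and $2^{a+b-1}\le k\le2^{a+b}$, then $h_a(k)+h_b(k)-k\ge\binom{a+b}{a}$.*

**Proof.** We prove the first claim for all $a$ by induction on $p+q$. For $p\le1$ it is trivial or a case of (2.1). For $p\ge2$, expand both terms by (2.1) and apply the induction hypothesis to $(p',q')$ and $(p'',q'')$. This gives

$$h_a(p)+h_{a-1}(q)\ge h_a(p'+q')+h_{a-1}(p''+q'').$$

The right-hand side equals $h_a(p+q)$ unless $p$ and $q$ are both odd. In that case it equals $h_a(u+1)+h_{a-1}(u-1)$, where $u=(p+q)/2$. The integer $u$ has at most one more binary one than $u-1$. Hence this sum is at least $h_a(u)+h_{a-1}(u)=h_a(p+q)$.

The second claim is clear for $M=0$. Averaging the two expressions in (2.1) gives

$$2d_a(k)\le d_a(k')+d_a(k'')+d_{a-1}(k')+d_{a-1}(k'').$$

Since $2\pi_a(M)=\pi_a(M-1)+\pi_{a-1}(M-1)$, the claim follows by induction on $M$.

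For the third claim, put $\varphi_{a,b}(k)=h_a(k)+h_b(k)-k$. If $a=0$ or $b=0$, then $\varphi_{a,b}(k)=1$ in the stated range. Otherwise, apply the equality in (2.1) to $h_a$ and the inequality to $h_b$ to obtain

$$\varphi_{a,b}(k)\ge\varphi_{a,b-1}(k')+\varphi_{a-1,b}(k'').$$

Both $k'$ and $k''$ lie in $[2^{a+b-2},2^{a+b-1}]$. Induction on $a+b$ and Pascal's identity finish the proof. ■

### 2.2 Ranks of Combinations of Cuts

The next bound is known. It goes back to Wei's computation of the generalized Hamming weights of Reed–Muller codes [21]; see also [14].

**Lemma 2.2** *If $\Gamma\subseteq H_m$ has $k$ points, then $\dim\mathcal P_a|_\Gamma\ge h_a(k)$.*

**Proof.** We use induction on $k$, the case $k\le1$ being clear. Choose a coordinate $i$ that is not constant on $\Gamma$. Let $\Gamma_0$ be the part of $\Gamma$ where $v_i=\sigma$ and let $\Gamma_1$ be the rest, with the sign $\sigma$ chosen so that $|\Gamma_0|\ge|\Gamma_1|$.

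Restriction maps $\mathcal P_a|_\Gamma$ onto $\mathcal P_a|_{\Gamma_0}$. Its kernel contains $(1-\sigma v_i)\mathcal P_{a-1}|_\Gamma$, which is isomorphic to $\mathcal P_{a-1}|_{\Gamma_1}$. So the dimension is at least $h_a(|\Gamma_0|)+h_{a-1}(|\Gamma_1|)$, and Lemma 2.1(1) applies. ■

**Lemma 2.3** *Let $\lambda$ have size $k$, and let $a,b\ge0$.*

1. *$h_a(k)+h_b(k)-k\le r_{a,b}(L_\lambda)\le k$.*
2. *If $\lambda\ne0$ and $L_\lambda$ vanishes on $\mathcal P_a$, then $k\ge2^{a+1}$.*
3. *If $L_\lambda(f^2)\ge0$ for all $f\in\mathcal P_a$, then $\lambda$ has at most $d_a(k)$ negative values.*

**Proof.** Let $\Gamma$ be the support of $\lambda$. The form $\sum_{v\in\Gamma}\lambda(v)f(v)g(v)$ is nondegenerate on $\mathbb R^\Gamma$. By Lemma 2.2, the subspaces $\mathcal P_a|_\Gamma$ and $\mathcal P_b|_\Gamma$ have codimensions at most $d_a(k)$ and $d_b(k)$. Restricting the form to them lowers its rank by at most the sum of these numbers, which proves the first claim.

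If $k<2^{a+1}$, then $\mathcal P_a|_\Gamma=\mathbb R^\Gamma$. This proves the second claim.

If more than $d_a(k)$ values are negative, then some nonzero $f\in\mathcal P_a|_\Gamma$ is supported on the negative points. For this function $L_\lambda(f^2)<0$. ■

Lemmas 2.1(3) and 2.3(1) show that the possible sizes have a gap. With $s=a+b$,

$$r_{a,b}(L_\lambda)<\binom sa\quad\Longrightarrow\quad\text{the size of }\lambda\text{ is not in }[2^{s-1},2^s].\tag{2.2}$$

## 3 Ranks and Decompositions into Cuts

We build a decomposition one node at a time. Each step stays below twice the size bound that we want to maintain, and the gap (2.2) then restores that bound. For this reason the final size does not depend on $n$.

### 3.1 Existence and Uniqueness

Let $m,s\ge1$, and let $L$ be a functional on $\mathcal P_s$. Write $\mathcal P'_a$ for the analogue of $\mathcal P_a$ in the first $m-1$ variables. For $\sigma=\pm1$ put $\chi_\sigma=(1+\sigma v_m)/2$. We define three functionals on fewer variables:

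$$L'(f)=L(f)\quad(f\in\mathcal P'_s),\qquad L_\sigma(f)=L(\chi_\sigma f)\quad(f\in\mathcal P'_{s-1}).$$

Suppose that $\lambda'$ decomposes $L'$, and that $\lambda''$ decomposes $L_\sigma$ for one sign $\sigma$. Define $\lambda$ on $H_m$ by

$$\lambda(u,\sigma)=\lambda''(u),\qquad\lambda(u,-\sigma)=\lambda'(u)-\lambda''(u)\qquad(u\in H_{m-1}).\tag{3.1}$$

Then $\lambda$ decomposes $L$. Indeed, every element of $\mathcal P_s$ has the form $f+\chi_\sigma g$ with $f\in\mathcal P'_s$ and $g\in\mathcal P'_{s-1}$. Both $L$ and $L_\lambda$ take the value $L'(f)+L_\sigma(g)$ on it.

**Lemma 3.1** *If $a,b\ge1$ and $a+b=s$, then*

$$r_{a,b}(L)\ge r_{a-1,b}(L_{+})+r_{a,b-1}(L_{-}).$$

**Proof.** As first arguments of the bilinear form, take $\chi_+f$ and $\tilde f$, where $f$ and $\tilde f$ run over bases of $\mathcal P'_{a-1}$ and $\mathcal P'_a$. As second arguments, take $g$ and $\chi_-\tilde g$, where $g$ and $\tilde g$ run over bases of $\mathcal P'_b$ and $\mathcal P'_{b-1}$. Since $\chi_+\chi_-=0$, the resulting matrix is

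$$\begin{pmatrix}L_+(fg)&0\\ L(\tilde fg)&L_-(\tilde f\tilde g)\end{pmatrix}.$$

Its rank is at most $r_{a,b}(L)$, and at least the sum of the ranks of its diagonal blocks. ■

**Lemma 3.2** *Let $a,b\ge0$ and $s=a+b$. If a functional $L$ on $\mathcal P_s$ satisfies $r_{a,b}(L)<\binom sa$, then it has a decomposition of size less than $2^{s-1}$.*

**Proof.** We use induction on $m$, for all $a$ and $b$ at once. If $a=0$ or $b=0$, the hypothesis says that $L=0$, and we take $\lambda=0$. So let $a,b\ge1$. If $m=0$, then $H_m$ has one point, and $1<2^{s-1}$.

Let $m\ge1$. Since $r_{a,b}(L')\le r_{a,b}(L)$, the functional $L'$ has a decomposition $\lambda'$ of size less than $2^{s-1}$. By Lemma 3.1 and Pascal's identity,

$$r_{a-1,b}(L_+)<\binom{s-1}{a-1}\qquad\text{or}\qquad r_{a,b-1}(L_-)<\binom{s-1}{a}.$$

Hence one of the functionals $L_\sigma$ has a decomposition $\lambda''$ of size less than $2^{s-2}$. Formula (3.1) gives a decomposition of $L$ of size less than

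$$2^{s-1}+2\cdot2^{s-2}=2^s.$$

By (2.2), its size is less than $2^{s-1}$. ■

The case $a=b=t$ gives our main result.

**Theorem 3.3** *Let $Y$ be a pseudo-moment matrix of order $t$ and rank $r<\binom{2t}{t}$. Then:*

1. *$Y$ has a decomposition $\lambda$ of size $k<2^{2t-1}$.*
2. *Every other decomposition of $Y$ has size greater than $3\cdot2^{2t-1}$.*
3. *$k-2d_t(k)\le r\le k\le r\sqrt t$.*
4. *If $Y\succeq0$, then $\lambda$ has at most $d_t(k)$ negative values.*

**Proof.** The first claim is Lemma 3.2. By Lemma 2.3(2), the difference of two distinct decompositions has size at least $2^{2t+1}$, which gives the second. The fourth claim is Lemma 2.3(3).

The first two inequalities of the third claim are Lemma 2.3(1). For the last one, Lemma 2.1(2) with $M=2t-1$ gives

$$r\ge k\big(1-2\pi_t(2t-1)\big)=k\,\frac{\binom{2t}{t}}{2^{2t-1}}\ge\frac{k}{\sqrt t},$$

by the standard estimate $\binom{2t}{t}\ge4^t/(2\sqrt t)$. ■

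We call $\lambda$ the *sparse decomposition* of $Y$. If $Y\in\mathcal F_{n,t}$, its values sum to $L(1)=1$.

**Corollary 3.4** *Let $Y\in\mathcal F_{n,t}$ have rank $r$.*

1. *If $r\le2^{t+1}-3$, then $Y$ is a convex combination of exactly $r$ cut matrices.*
2. *Fix $\gamma\in(0,1)$ and an integer $c\ge0$, and put $\varepsilon=\exp(-\gamma^2t/2)$. If $t$ is large enough and $r\le4^{(1-\gamma)t}$, then the size $k$ of the sparse decomposition satisfies $d_{t-c}(k)\le\varepsilon k$. In particular $k\le r/(1-2\varepsilon)$, and at most $\varepsilon k$ coefficients are negative.*

**Proof.** In both cases $r<\binom{2t}{t}$, so Theorem 3.3 applies.

Let $j\le2t-1$ and $0\le u\le2^j$. Then $h_t(2^j+u)=h_t(2^j)+h_{t-1}(u)$. Also $h_{t-1}(u)\ge u/2$, by Lemma 2.1(2) with $M=2t-1$. So on $[2^j,2^{j+1}]$ the function $2h_t(k)-k$ is smallest at $2^j$. If the sparse decomposition had size $k\ge2^{t+1}$, we would therefore have

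$$r\ge2h_t(2^{t+1})-2^{t+1}=2^{t+1}-2.$$

Under the first hypothesis it follows that $k<2^{t+1}$. Then $d_t(k)=0$, and Theorem 3.3 gives the first claim.

Under the second hypothesis, $k\le2^M$ for an integer $M=2(1-\gamma)t+O(\log t)$. For large $t$, Hoeffding's inequality gives

$$\pi_{t-c}(M)\le\exp\big(-2(t-c-M/2)^2/M\big)\le\varepsilon .$$

Now use Lemma 2.1(2), the inequality $d_t(k)\le d_{t-c}(k)$, and Theorem 3.3. ■

### 3.2 Algorithm for Constructing the Cuts

The following algorithm adapts the recursive decoding of Reed–Muller codes [8] so that it works on the moments alone. It computes no ranks. To decompose $Y$, we call it with $s=2t$.

**Algorithm 3.5** *(Construction of the Sparse Decomposition)*

**Input:** Integers $m\ge0$ and $s\ge1$, and the values of a functional $L$ on the monomials in $\mathcal P_s$.

1. If $L=0$, return $\lambda=0$.
2. If $s=1$, report failure.
3. If $m=0$, return the function with the single value $L(1)$.
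4. Call the algorithm on $(m-1,s,L')$. If it fails, report failure. Otherwise let $\lambda'$ be its output.
5. For each $\sigma=\pm1$, call the algorithm on $(m-1,s-1,L_\sigma)$. If it returns $\lambda''$, form $\lambda$ by (3.1), and return $\lambda$ if its size is less than $2^{s-1}$.
6. Report failure.

**Output:** The support and the values of $\lambda$, or failure.

**Example 3.6** Let $t=3$ and $n=5$. Put $L(1)=1$ and $L(v^S)=-1/14$ for $S\ne\emptyset$. Then

$$Y=\tfrac1{14}\,(15I-ee^T)$$

is a feasible $15\times15$ matrix of rank $14<\binom63$.

Step 4 returns the function $\lambda'$ on $H_3$ that equals $7/112$ at $e$ and $15/112$ elsewhere. The functional $L_-$ has the constant decomposition $\lambda''=15/224$. Formula (3.1) gives

$$Y=\frac{15}{224}\sum_{v\ne e}Y(v)-\frac1{224}\,Y(e).$$

Thus a feasible matrix can have a negative coefficient, and more cuts than its rank. This is an instance of the Cayley–Bacharach construction used in [5].

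**Lemma 3.7** *Algorithm 3.5 returns a decomposition of size less than $2^{s-1}$ whenever one exists. For a rational pseudo-moment matrix $Y$, it runs in time polynomial in the encoding length of $Y$.*

**Proof.** By (3.1), any output is a decomposition of the required size. By Lemma 2.3(2), there is at most one such decomposition.

Suppose that $\lambda$ is one, and that the algorithm reaches Step 4. The function $\lambda(\cdot,1)+\lambda(\cdot,-1)$ decomposes $L'$ and has size less than $2^{s-1}$. For some $\sigma$, the function $\lambda(\cdot,\sigma)$ has size less than $2^{s-2}$, and it decomposes $L_\sigma$. By induction on $m$, the recursive calls return these two functions, and (3.1) recovers $\lambda$. Steps 1–3 are clearly correct.

Let $D=\dim\mathcal P_{2t}$, which is at most the number of entries of $Y$. The calls are indexed by words of length at most $m$ over $\{0,+,-\}$ with at most $2t$ nonzero letters. Since $2^{\min(m,2t)}\le D$, there are at most

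$$(m+1)\sum_{i\le2t}2^i\binom mi\le(m+1)D^2$$

calls. Each handles lists of length at most $D$. Every number is obtained from the input by at most $2m$ rounds of addition, subtraction and halving, so the bit lengths are polynomially bounded. ■

### 3.3 Faces and Side Constraints

The *rank* of a face of $\mathcal F_{n,t}$ is the largest rank of a matrix in it. For general spectrahedra, the dimension of a face can be quadratic in its rank.

**Corollary 3.8** *A nonempty face of $\mathcal F_{n,t}$ of rank $r<\binom{2t}{t}$ lies in the affine hull of $k\le r\sqrt t$ cut matrices, and so has dimension less than $k$. If $\gamma\in(0,1)$ is fixed and $r\le4^{(1-\gamma)t}$, then $k\le(1+o(1))r$ as $t\to\infty$.*

**Proof.** Choose $Y$ in the face so that its sparse decomposition $\lambda$ has the largest size $k$. Let $\tilde Y$ be any matrix in the face, with sparse decomposition $\tilde\lambda$.

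For $\theta\in(0,1)$, the function $(1-\theta)\lambda+\theta\tilde\lambda$ has size less than $2^{2t}$. By Theorem 3.3(2), it is the sparse decomposition of $(1-\theta)Y+\theta\tilde Y$. For all but finitely many $\theta$, its support is the union of the two supports. By the choice of $Y$, the support of $\tilde\lambda$ is contained in that of $\lambda$.

The bounds on $k$ follow from Theorem 3.3 and Corollary 3.4. ■

Side constraints $g_i\ge0$, with $g_i\in\mathcal P_{2c}$ and $c\le t$, enter the hierarchy through the conditions

$$L(g_if^2)\ge0\qquad(f\in\mathcal P_{t-c},\ i=1,\dots,p).\tag{3.2}$$

**Corollary 3.9** *Fix $\gamma\in(0,1)$ and $c$, and let $t$ be large enough. Suppose that $Y\in\mathcal F_{n,t}$ satisfies (3.2) and has rank at most $4^{(1-\gamma)t}$. Then the fraction of cuts in its sparse decomposition that violate some constraint is at most $(p+1)\exp(-\gamma^2t/2)$.*

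**Proof.** If a cut in the support violates $g_i\ge0$, then either $\lambda$ or $g_i\lambda$ is negative there. By Lemma 2.3(3), each of the functions $\lambda,g_1\lambda,\dots,g_p\lambda$ has at most $d_{t-c}(k)$ negative values. Apply Corollary 3.4(2). ■

## 4 Ranks and the Distance to $C_n$

Theorem 3.3 bounds the number of negative coefficients, but says nothing about their magnitude. We now show that their effect on a limited set of nodes is small.

Write $\|\lambda\|_+$ for the sum of the positive values of $\lambda$, and $\|\lambda\|_-$ for the absolute value of the sum of its negative values. For $T\subseteq\{1,\dots,m\}$, define the marginal

$$\lambda^T(u)=\sum_{v:\,v_T=u}\lambda(v)\qquad(u\in\{\pm1\}^T).$$

### 4.1 Negative Mass of the Marginals

We use the following known result. It follows from the small-error search algorithm of Buhrman, Cleve, de Wolf and Zalka [6] by the polynomial method of [4].

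**Theorem 4.1** *([4, 6]) There is an absolute integer constant $K\ge1$ with the following property. Let $0<\varepsilon\le1/2$, and let $a,s\ge0$ be integers with $a^2\ge Ks\log(1/\varepsilon)$. For each $u\in H_s$ there is a polynomial $f$ of degree at most $a$ such that $f(u)=1$ and $|f|\le\varepsilon$ on $H_s\setminus\{u\}$.*

**Lemma 4.2** *Let $\lambda$ have at most $d$ negative values, where $d\ge1$, and suppose that $L_\lambda(f^2)\ge0$ for all $f\in\mathcal P_a$. If $0<\eta\le1/2$ and $a\ge\sqrt{K|T|\log(d/\eta)}$, then*

$$\|\lambda^T\|_-\le\eta\,\|\lambda^T\|_+ .$$

**Proof.** The marginal also has at most $d$ negative values. For a point $u$ where it is negative, take $f$ from Theorem 4.1 with $\varepsilon=\eta/d$. Then

$$0\le L_\lambda(f^2)\le\lambda^T(u)+\varepsilon^2\|\lambda^T\|_+ .$$

Sum over these points, and note that $d\varepsilon^2\le\eta$. ■

### 4.2 Rounding to the Cut Polytope

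The next proof conditions on a set of nodes, as in [3]. The nodes are chosen by a majority and halving argument in the manner of [20], applied only to the negative cuts.

**Lemma 4.3** *Let $Y\in\mathcal F_{n,t}$ have a decomposition $\lambda$ with at most $d$ negative values, where $d\ge1$. Put $\ell=\lceil\log(2dt)\rceil$. Then there is a matrix $\hat X\in C_n$ with*

$$\max_{i,j}|X_{ij}-\hat X_{ij}|\le80K\ell^2/t^2 .$$

*For rational $\lambda$, such a matrix can be computed from $\lambda$ in polynomial time, as an explicit convex combination of cuts.*

**Proof.** Put $s=\lfloor t^2/(2K\ell)\rfloor$. If $s\le3$, the claimed bound exceeds $2$, and any cut will do. So assume that $s\ge4$, in which case $s-2\ge t^2/(8K\ell)$.

Apply Lemma 4.2 with $a=t$ and $\eta=1/(2t^2)$, for which $\log(d/\eta)\le2\ell$. Since each marginal sums to one, we obtain

$$\|\lambda^T\|_-\le t^{-2}\qquad\text{whenever }|T|\le s.\tag{4.1}$$

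**Step 1: Choice of $T$.** For $u\in\{\pm1\}^T$, let $N_u$ be the set of cuts $v$ with $v_T=u$ and $\lambda(v)<0$. Call $u$ *bad* if $N_u\ne\emptyset$. For bad $u$, let $z(u)\in H_m$ be a coordinatewise majority of $N_u$, with ties broken arbitrarily. Define

$$A_i=\{v:\ v_T\text{ is bad and }v_i\ne z(v_T)_i\},\qquad \beta_i(T)=\sum_{v\in A_i}\lambda(v).$$

The set $A_i$ is empty if $i\in T$ or $i=n$.

Let $\psi(0)=0$ and $\psi(j)=1+\log j$ for $j\ge1$, and put

$$\Phi(T)=\sum_u\lambda^T(u)\,\psi(|N_u|).$$

The values of $\psi$ that occur lie in $[0,\ell]$. Hence $\Phi(\emptyset)\le\ell$, and (4.1) gives $\Phi(T)\ge-\ell$ for $|T|\le s$.

For $|T|<s$ and a coordinate $i\notin T$, we have

$$\Phi(T)-\Phi(T\cup\{i\})=\sum_{u,\sigma}\lambda^{T\cup\{i\}}(u,\sigma)\,\big[\psi(|N_u|)-\psi(|N_{(u,\sigma)}|)\big].$$

Each bracket lies in $[0,\ell]$. It is at least $1$ when $u$ is bad and $\sigma\ne z(u)_i$, because then $|N_{(u,\sigma)}|\le|N_u|/2$. Subtracting $1$ from these brackets and using (4.1) gives

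$$\Phi(T)-\Phi(T\cup\{i\})\ge\beta_i(T)-\ell/t^2 .$$

Put $\tau=2\ell/(s-2)+\ell/t^2$. Starting from $T=\emptyset$, add a coordinate $i$ with $\beta_i(T)>\tau$ for as long as there is one. After $s-2$ additions, $\Phi$ would have dropped by more than $2\ell$, which is impossible. So the process ends with $|T|\le s-2$ and $\beta_i(T)\le\tau$ for all $i$.

**Step 2: Removal of the negative values.** For each bad $u$, move all the mass of $\lambda$ on $\{v:v_T=u\}$ to the single cut $z(u)$. Call the resulting function $\tilde\lambda$. Its values sum to one, and $\|\tilde\lambda\|_-\le t^{-2}$ by (4.1).

Fix two nodes $i,j$, and let $\kappa$ be the marginal of $\lambda$ on $(T\cup\{i,j\})\setminus\{n\}$. The change in $v_iv_j$ caused by the move depends only on these coordinates. It is at most $2$ in absolute value, and it vanishes outside $A_i\cup A_j$. By (4.1), the sum of $|\kappa|$ over $A_i$ is at most $\tau+2t^{-2}$, and the same holds for $A_j$. Therefore

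$$|X_{ij}-L_{\tilde\lambda}(v_iv_j)|\le4\tau+8t^{-2}.$$

Finally, delete the negative values of $\tilde\lambda$ and rescale the others to have sum one. This changes $\tilde\lambda$ by at most $2t^{-2}$ in the $\ell_1$ norm. The resulting convex combination $\hat X$ differs from $X$ in each entry by at most

$$4\tau+10t^{-2}\le(64K+14)\,\ell^2/t^2 .$$

All the quantities $\beta_i(T)$ are sums over the support of $\lambda$, so both steps take polynomial time. ■

**Theorem 4.4** *There is an absolute constant $C$ with the following property. Let $t\ge4$ and $(\log t)/t\le\delta\le1/2$. If $Y\in\mathcal F_{n,t}$ has rank at most $2^{(1+\delta)t}$, then some $\hat X\in C_n$ satisfies*

$$\max_{i,j}|X_{ij}-\hat X_{ij}|\le C\,\delta^2\log^2(1/\delta).$$

**Proof.** For $t\ge4$ we have $2^{3t/2}<\binom{2t}{t}$, so Theorem 3.3 applies. Let $k$ be the size of the sparse decomposition, and put $M=\lceil\log k\rceil\le2t-1$. Since $k\le2^{(1+\delta)t}\sqrt t$, we have $M-t-1\le3\delta t/2$. The usual estimate for a partial binomial sum gives

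$$d_t(k)\le d_t(2^M)=\sum_{j\le M-t-1}\binom Mj\le\sum_{j\le3\delta t/2}\binom{2t}{j}\le(4/\delta)^{3\delta t/2}.\tag{4.2}$$

So Lemma 4.3 applies with $d=\max\{1,d_t(k)\}$ and $\ell=O(\delta t\log(1/\delta))$. ■

**Corollary 4.5** *Let $Y^*$ be optimal for $\mathrm{LAS}_t$ and satisfy the hypotheses of Theorem 4.4. Then, for arbitrary real weights,*

$$0\le\nu_t^*-\mu^*\le\tfrac12\,C\,W\delta^2\log^2(1/\delta).$$

*For rational data, a cut whose weight is within this amount of $\nu_t^*$ can be computed from $Y^*$ in polynomial time.*

**Proof.** We have $\operatorname{trace}QX=\frac12\sum_{i<j}w_{ij}(1-X_{ij})$. Take the best cut in the convex combination produced by Algorithm 3.5 and Lemma 4.3. ■

For nonnegative weights $\mu^*\ge W/2$. Thus an optimal solution of rank $2^{t+o(t)}$ certifies that $\nu_t^*=(1+o(1))\mu^*$, uniformly in $n$.

### 4.3 Exactness from the Ranks of $X$ and $Y$

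**Lemma 4.6** *Let $Y\in\mathcal F_{n,t}$, let $X\xi=0$, and put $g(v)=\xi^Tv$. Then $L(gf)=0$ for all $f\in\mathcal P_{2t-1}$. If $\operatorname{rank}Y<\binom{2t}{t}$, then every cut in the sparse decomposition lies in the range of $X$.*

**Proof.** For $|S|\le t-1$ we have $L((gv^S)^2)=L(g^2)=\xi^TX\xi=0$. Since $Y\succeq0$, it follows that $L(gv^Sv^T)=0$ for all $|T|\le t$. This proves the first claim.

If $\lambda$ is the sparse decomposition, then $L_{g\lambda}$ vanishes on $\mathcal P_{2t-1}$, and $g\lambda$ has size less than $2^{2t}$. By Lemma 2.3(2), $g\lambda=0$. So the cuts in the support are orthogonal to the kernel of $X$. ■

**Theorem 4.7** *For every $A\ge1$ there are $\delta>0$ and $t_0$ such that the following holds for $t\ge t_0$. Let the weights be integers with $W\le2^{\delta t}$. Let $Y^*$ be optimal for $\mathrm{LAS}_t$, with projection $X^*$, and suppose that*

$$\operatorname{rank}X^*\le At\qquad\text{and}\qquad\operatorname{rank}Y^*\le2^{(1+\delta)t}.$$

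*Then $\nu_t^*=\mu^*$, and every cut in the sparse decomposition of $Y^*$ is a maximum cut.*

**Proof.** Choose $\delta\in(0,1/2]$ so that

$$KA\big(\delta+\tfrac32\delta\log(4/\delta)\big)\le\tfrac12 .$$

Let $t$ be large, let $\lambda$ be the sparse decomposition, and put $d=\max\{1,d_t(k)\}$. By (4.2),

$$(t-2)^2\ge KAt\log(2dW).\tag{4.3}$$

The function $q(v)=\mu^*-v^TQv$ lies in $\mathcal P_2$ and takes integer values in $[0,W]$. Put $\kappa=q^2\lambda$. This function has at most $d$ negative values, and $L_\kappa(f^2)=L((qf)^2)\ge0$ for all $f\in\mathcal P_{t-2}$.

By Lemma 4.6, the cuts in the support of $\lambda$ lie in a subspace of dimension at most $At$. Hence they are distinguished by some set $T$ of at most $At$ coordinates, and $\kappa^T$ has the same nonzero values as $\kappa$. By (4.3), Lemma 4.2 applies with $a=t-2$ and $\eta=1/(2W)$. It gives $\|\kappa\|_-\le\|\kappa\|_+/(2W)$. Therefore

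$$0\ge\mu^*-\nu_t^*=L(q)=\sum_{q(v)>0}\frac{\kappa(v)}{q(v)}\ge\frac{\|\kappa\|_+}{W}-\|\kappa\|_-\ge\frac{\|\kappa\|_+}{2W}.$$

It follows that $\kappa=0$. So $q$ vanishes on the support of $\lambda$, and $\nu_t^*=\mu^*$. ■

For unweighted graphs with $n\le At$ and $t$ large, the conditions on $W$ and $X^*$ hold automatically.

## 5 Counter-Examples at Rank $\binom{2t}{t}$

The last theorem shows that the strict inequality in Theorem 3.3 is needed for every $t$.

**Theorem 5.1** *Let $t\ge1$.*

1. *For every $n\ge2t+1$, there is a pseudo-moment matrix of order $t$ and rank $\binom{2t}{t}$ all of whose decompositions have size at least $\lfloor(n-1)/(2t)\rfloor^{2t}$.*
2. *For $n=2t+1$, there is a matrix in $\mathcal F_{n,t}$ of rank $\binom{2t}{t}$ whose only decomposition uses all $2^{2t}$ cuts.*

**Proof.** For the first claim, choose $2t$ disjoint blocks in $\{1,\dots,m\}$, each of size $b=\lfloor m/(2t)\rfloor$. For $\theta\in\mathbb R^m$, put $L(v^S)=\theta^S$ if $S$ consists of one element from each block, and $L(v^S)=0$ otherwise. Let $Y_\theta$ be the corresponding matrix.

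An entry of $Y_\theta$ can be nonzero only if its row picks one element from each of $t$ blocks, and its column picks one from each of the other $t$ blocks. Each choice of $t$ blocks gives a submatrix $(\theta^S\theta^T)$, and these submatrices share no rows or columns. If no $\theta_i$ is zero, each has rank one, so $\operatorname{rank}Y_\theta=\binom{2t}{t}$. For $b=1$, this is the permutation pattern in [13, Lemma 1.3].

The $b^{2t}$ monomials $\theta^S$ that occur are linearly independent. Hence the matrices $Y_\theta$ span a space of dimension $b^{2t}$. Given fewer than $b^{2t}$ cut matrices, the vectors $\theta$ for which $Y_\theta$ lies in their span therefore form a proper algebraic subset of $\mathbb R^m$. There are finitely many such subsets, so we can choose $\theta$ outside all of them and with no zero entry.

For the second claim we use a result of Grigoriev [12] and Laurent [18]: for $n=2t+1$ there is a matrix $Y\in\mathcal F_{n,t}$ with $Xe=0$. The function $g(v)=e^Tv$ has no zero on $H_m$, because $n$ is odd. By Lemma 4.6, the space $g\mathcal P_{t-1}$ lies in the kernel of $Y$. Thus

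$$\operatorname{rank}Y\le\dim\mathcal P_t-\dim\mathcal P_{t-1}=\binom{2t}{t}.$$

Since $m=2t$, the matrix $Y$ has exactly one decomposition $\lambda$. The function $g\lambda$ is nonzero, and $L_{g\lambda}$ vanishes on $\mathcal P_{2t-1}$. By Lemma 2.3(2), $\lambda$ has size $2^{2t}$. Theorem 3.3 now shows that the rank equals $\binom{2t}{t}$. ■

The matrices in the first part have zero diagonal and are indefinite. The matrix in the second part is optimal for the complete graph with unit weights, where $\nu_t^*=n^2/4$ and $\mu^*=(n^2-1)/4$. So rank $\binom{2t}{t}$ does not certify exactness either.

## 6 Conclusion

We have shown that $\binom{2t}{t}$ is the exact threshold below which the rank of a pseudo-moment matrix of order $t$ forces a signed decomposition into a number of cuts independent of $n$. Below the threshold the sparse decomposition is unique and can be computed efficiently. It bounds the dimensions of low-rank faces of the relaxation. It also gives a rounding guarantee, and under the hypotheses of Theorem 4.7 a certificate of exactness, at ranks exponentially larger than $2^t$. It remains open whether an optimal solution of rank less than $\binom{2t}{t}$ always implies $\nu_t^*=\mu^*$.
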